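# On the maximal number of separated modes of finite mixtures of elliptical distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call modes of a density $r$-separated if the highest pass between any two of them is lower than $r$ times the lower peak. We determine the maximal number of $r$-separated modes of a $K$-component elliptical mixture, over all dimensions and all continuous, strictly decreasing density generators. It equals the maximal number of distributions on $K$ points with pairwise total variation distances larger than $1-r$. For log-concave components there is a similar identity with Chernoff information. We deduce sharp thresholds which, in unrestricted dimension, are the same for normal, $t$ and general elliptical mixtures. More than $K$ separated modes are possible if and only if $r>1/K$. For $r=\lambda/\sqrt K$, the maximal excess over $K$ jumps from order $K^{1/2}$ to $K$ at $\lambda=1$, and to $K^{3/2}$ at $\lambda=2$. For $K=q^2+q+1$, one extremal case occurs precisely if there is a projective plane of order $q$.

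*Key words:* finite mixtures, number of modes, elliptical distributions, ridgeline ratio, cluster tree, constant weight codes

## 1 Introduction

A fitted mixture suggests two notions of a cluster: a component, or a peak of the density. To compare them one has to know how many peaks $K$ components can produce.

Most results count all local maxima of normal mixtures. Building on the ridgeline of Ray and Lindsay (2005), Ray and Ren (2012) found that two components in dimension $D$ have up to $D+1$ modes. For general $K$ the number is finite (Wang 2026, Okuno 2026, Améndola and Rodriguez 2026), but the upper and lower bounds of Améndola, Engström and Haase (2020) and Nguyen (2026) are far apart. For three components with equal covariances the maximum is four (Okahara and Kobayashi 2026). Alexandrovich, Holzmann and Ray (2013) developed ridgeline theory for elliptical components with possibly different generators, and bounded the number of modes for two $t$ components. For univariate $t$ mixtures with common degrees of freedom, the bound $K$ follows from Duan (2026) and Oliveira (2026). For general unimodal components no bound exists, even if $K=2$, see Polyanskiy and Wu (2020, Section 5.5).

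In cluster analysis, however, two peaks count as distinct only if there is a real valley between them. Hennig (2010) measures this by the ridgeline ratio, which compares the lowest point of the ridgeline with the lower peak. We use the same quotient for any number of components, with the best path in place of the ridgeline, and ask how many modes can have all mutual ratios below a cutoff $r$.

For the class of all elliptical mixtures this question has an exact answer, which is a packing number of the probability simplex (Theorem 2.3). It follows from a description, up to arbitrarily small errors, of all cluster trees of such mixtures (Theorem 2.2). The identity allows generators and dimension to vary. We then show that normal and $t$ mixtures in high dimension reach the resulting thresholds as well. We do not bound the number of arbitrarily shallow modes.

Three earlier lines of work are related. Edelsbrunner, Fasy and Rote (2013) study the extra mode of isotropic normal kernels at the vertices of a simplex, and the range of bandwidths over which it survives. Baryshnikov and Ghrist (2011) study the least number of topologically unimodal summands of a given function. For discrete distributions, Montúfar and Morton (2015) show that $K$ unimodal components give at most $K$ "strong" modes, and connect modes with codes.

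Section 2 contains the exact results for general generators, and Section 3 the thresholds for normal and $t$ mixtures. In Section 4 we restrict the dimension or the dispersion matrices. Section 5 gives examples and statistical consequences.

## 2 Separation theory for general elliptical distributions

We consider mixtures on $\mathbb R^D$ with $K\ge2$ components,

$$g=\sum_{i=1}^K g_i,\qquad g_i(x)=\pi_ik_i\,\varphi_i\big((x-\mu_i)^{\mathsf T}\Sigma_i^{-1}(x-\mu_i)\big). \tag{1}$$

Here $\pi_i>0$ are the weights, $k_i$ are normalizing constants, and the matrices $\Sigma_i$ are positive definite. The generators $\varphi_i:[0,\infty)\to(0,\infty)$ are always assumed continuous and strictly decreasing. In constructions we ignore the condition $\int g=1$, which a dilation restores without changing any heights.

More generally, call a component *unimodal* if it is positive and continuous, vanishes at infinity, and has convex upper level sets. The components in (1) are unimodal. A *mode* is a local maximum point. The *pass height* between two points is

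$$s(x,y)=\sup_\gamma\ \min_{0\le t\le1}g(\gamma(t)),$$

where $\gamma$ runs over the continuous paths from $x$ to $y$. It is the level at which $x$ and $y$ merge in the cluster tree of Hartigan (1975), and $s(x,x)=g(x)$.

Throughout, $0<r<1$. Points $x_1,\dots,x_N$ are *$r$-separated* if

$$s(x_j,x_k)<r\min\{g(x_j),g(x_k)\}\qquad\text{for all } j\ne k .$$

Let $N_r(g)$ be the maximal number of $r$-separated modes of $g$. Write $U(x)$ for the connected component of $\{g>rg(x)\}$ that contains $x$. The first lemma shows that it suffices to find separated points.

**Lemma 2.1.** *Suppose that a mixture of unimodal components has $N$ points which are $r$-separated. Then it has $r$-separated modes $x_1,\dots,x_N$ such that the sets $U(x_j)$ are disjoint and $x_j$ maximizes $g$ on $U(x_j)$.*

*Proof.* Let $z_1,\dots,z_N$ be the given points. The sets $U(z_j)$ are open and path connected, so separation makes them disjoint. Each is bounded, and $g=rg(z_j)$ on its boundary. Hence $g$ attains its maximum over $U(z_j)$ at a mode $x_j$, and $U(x_j)\subset U(z_j)$. For $j\neq k$,

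$$s(z_j,z_k)\ge\min\{s(z_j,x_j),\,s(x_j,x_k),\,s(x_k,z_k)\}.$$

The first and last terms on the right exceed $s(z_j,z_k)$. Thus $s(x_j,x_k)\le s(z_j,z_k)$, and the $x_j$ are $r$-separated. ∎

For $u,v\in[0,\infty)^K$ put $|u|=\sum_iu_i$, and let $u\wedge v$ be the coordinatewise minimum. We call $|u\wedge v|$ the *overlap* of $u$ and $v$. The *single linkage levels* of $u^1,\dots,u^N$ are

$$S_{jk}=\max\ \min_{1\le l\le m}|u^{j_{l-1}}\wedge u^{j_l}|,$$

where the maximum is over all chains $j=j_0,\dots,j_m=k$ with $m\geq1$. In particular $S_{jj}=|u^j|$.

The next theorem says that the cluster tree of a mixture is a single linkage tree in $\mathbb R^K$, and that elliptical mixtures approximate every finite tree of this kind.

**Theorem 2.2.** *1. Let $g$ be a mixture of $K$ unimodal components, and set $u(x)=(g_1(x),\dots,g_K(x))$. Then*

$$s(x,y)=\sup_{x=z_0,\dots,z_m=y}\ \min_{1\le l\le m}|u(z_{l-1})\wedge u(z_l)|\ \ge\ |u(x)\wedge u(y)|. \tag{2}$$

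*2. Let $u^1,\dots,u^N\in(0,\infty)^K$, $N\ge2$, and $\varepsilon>0$. There are a mixture (1) in dimension $N-1$, whose components are scale mixtures of normals, and points $e_1,\dots,e_N$ such that*

$$e^{-\varepsilon}S_{jk}\le s(e_j,e_k)\le e^{\varepsilon}S_{jk}\qquad\text{for all }j,k. \tag{3}$$

*Moreover, every point $x$ satisfies $s(x,e_j)\ge e^{-\varepsilon}g(x)$ for some $j$.*

*Proof.* 1. On the segment from $x$ to $y$ we have $g_i\ge\min\{g_i(x),g_i(y)\}$, and hence $g\ge|u(x)\wedge u(y)|$. Polygonal paths therefore show that $s(x,y)$ is at least the supremum in (2). For the reverse inequality, take fine partitions of a path $\gamma$ and use the uniform continuity of $u\circ\gamma$.

2. Identify $\mathbb R^{N-1}$ with $H=\{x\in\mathbb R^N:\sum_jx_j=1\}$, and let $e_j$ be the unit vectors. For $a,\eta>0$ define

$$Q_i(x)=\sum_{j=1}^N(u_i^j)^{-1/a}x_j^2,\qquad g_i(x)=Q_i(x)^{-a}\exp(-\eta Q_i(x)).$$

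Completing the square on $H$ gives $Q_i(x)=c_i+(x-\mu_i)^{\mathsf T}\Sigma_i^{-1}(x-\mu_i)$ with $c_i>0$. So $g_i$ is elliptical, with generator proportional to

$$(t+c_i)^{-a}e^{-\eta t}=\frac1{\Gamma(a)}\int_0^\infty e^{-(\eta+b)t}\,b^{a-1}e^{-c_ib}\,db .$$

This generator decays exponentially and defines a scale mixture of normals.

The closed sets $F_j=\{x\in H:x_j\ge1/N\}$ cover $H$. On $F_j$ we have $Q_i\ge (u_i^j)^{-1/a}N^{-2}$, so $g_i\le N^{2a}u_i^j$. Also $g_i(e_j)\to u_i^j$ as $\eta\to0$. Choosing first $a$ and then $\eta$ small, we obtain coordinatewise

$$u(x)\le e^{\varepsilon/2}u^j\quad(x\in F_j),\qquad u(e_j)\ge e^{-\varepsilon/2}u^j. \tag{4}$$

Together with (2), this gives the lower bound in (3) and the last assertion.

Let $\gamma$ be a path from $e_j$ to $e_k$. The finitely many closed sets $\gamma^{-1}(F_l)$ cover the connected set $[0,1]$. Hence there is a chain $j=j_0,\dots,j_m=k$ such that $\gamma$ meets $F_{j_{l-1}}\cap F_{j_l}$ for every $l$. On this intersection $g\le e^{\varepsilon/2}|u^{j_{l-1}}\wedge u^{j_l}|$ by (4). Thus $\min g\circ\gamma\le e^{\varepsilon/2}S_{jk}$. ∎

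The limit $a\to0$ in this proof is the familiar passage from ordinary to tropical convexity; for the latter see Develin and Sturmfels (2004).

Let $\mathcal S_K$ be the simplex of probability vectors in $\mathbb R^K$. The total variation distance of $p,p'\in\mathcal S_K$ is $1-|p\wedge p'|$. Define the packing number

$$A(K,r)=\max\big\{N:\ \text{there are }p^1,\dots,p^N\in\mathcal S_K\text{ with }|p^j\wedge p^k|<r\text{ for }j\ne k\big\}.$$

If two vectors agree after their entries are rounded down to multiples of $(1-r)/K$, their overlap exceeds $r$. Counting the rounded vectors gives

$$A(K,r)\le\binom{K+\lfloor K/(1-r)\rfloor}{K}\le\Big(\frac{2e}{1-r}\Big)^K. \tag{5}$$

**Theorem 2.3.** *Every mixture $g$ of $K$ unimodal components, in any dimension, satisfies*

$$N_r(g)\le A(K,r).$$

*For every $K$ and $r$, equality holds for some elliptical mixture (1) in dimension $A(K,r)-1$ whose components are scale mixtures of normals.*

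*Proof.* Let $p(x)=u(x)/g(x)\in\mathcal S_K$ be the vector of posterior probabilities. By (2),

$$s(x,y)\ge\min\{g(x),g(y)\}\,|p(x)\wedge p(y)|.$$

So the posterior vectors of $r$-separated modes have overlaps less than $r$.

Conversely, take a packing of size $A(K,r)$. The inequalities defining it are strict, so we may assume that all entries are positive. Its single linkage levels satisfy $S_{jj}=1$ and $S_{jk}<r$ for $j\ne k$. Apply Theorem 2.2 with $\varepsilon$ so small that $e^{2\varepsilon}\max_{j\ne k}S_{jk}<r$, and then Lemma 2.1. ∎

For log-concave components, not necessarily elliptical, the role of total variation is taken by the Chernoff information

$$C(p,p')=-\log\min_{0\le t\le1}\sum_ip_i^{1-t}(p_i')^{t}.$$

Here and later we use the following form of Dini's argument.

> (D) If continuous functions decrease pointwise to $g_\infty$, and $g_\infty<c$ on a compact set, then their maxima over this set are eventually less than $c$.

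**Theorem 2.4.** *The maximum of $N_r(g)$ over all mixtures of $K$ positive log-concave densities, in all dimensions, equals the maximal number of positive vectors in $\mathcal S_K$ with pairwise Chernoff information larger than $\log(1/r)$.*

*Proof.* Log-concavity gives

$$g((1-t)x+ty)\ge\sum_ig_i(x)^{1-t}g_i(y)^t\ge\min\{g(x),g(y)\}\,e^{-C(p(x),p(y))},$$

which proves the upper bound.

Conversely, let $p^1,\dots,p^N$ be such vectors, $N\geq 2$. Let $H$ be as above and let $\Delta\subset H$ be the convex hull of the $e_j$. Put

$$l_i(x)=\sum_jx_j\log p_i^j,\qquad g_i(x)=\exp\big(l_i(x)-M\operatorname{dist}(x,\Delta)\big).$$

For large $M$ the $g_i$ are integrable and log-concave, and $g(e_j)=1$. As $M\to\infty$, $g$ decreases to $G\mathbf 1_\Delta$, where $G=\sum_ie^{l_i}$ is convex.

Fix $j$. By assumption, for each $k\ne j$ there is a point $z_k=(1-t_k)e_j+t_ke_k$ with $0<t_k<1$ and $G(z_k)<r$. The hyperplane $\{x\in H:\sum_{k\ne j}x_k/t_k=1\}$ separates $e_j$ from the other vertices. It meets $\Delta$ in the convex hull of the $z_k$, where $G<r$. Outside a fixed large ball, $g<r/2$ for all large $M$. By (D), the supremum of $g$ over the hyperplane is eventually less than $r$. So the $e_j$ are $r$-separated for large $M$, and Lemma 2.1 applies. ∎

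## 3 Separated modes of mixtures of normal and $t$ distributions

In Theorem 2.3 the generators depend on the packing. Packings that come from set systems can be realized with any generators. The construction concentrates components near affine subspaces, a device that Améndola, Engström and Haase (2020) used with hyperplanes in general position.

**Lemma 3.1.** *Let $A_1,\dots,A_n$ be $w$-element subsets of $\{1,\dots,K\}$, any two of which share at most $\ell$ elements, where $\ell\ge1$ and $\ell/w<r$. For any generators $\varphi_1,\dots,\varphi_K$ in dimension $n+K-1$ there is a mixture (1) with $N_r(g)\ge n$. If $\ell=1$, there is one with $N_r(g)\ge n+K$.*

*Proof.* Work in $H=\{x\in\mathbb R^{n+K}:\sum_jx_j=1\}$. Let $L_i=\{j\le n:i\in A_j\}$, and choose $t_i>0$ with $\varphi_i(t_i)=\varphi_i(0)/w$. Set

$$\delta_i(x)=t_i\sum_{j\in L_i}x_j^2+M\sum_{j\notin L_i\cup\{n+i\}}x_j^2,\qquad g_i=\frac{\varphi_i(\delta_i)}{\varphi_i(0)} .$$

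On $H$, $\delta_i$ is a positive definite quadratic form centered at $e_{n+i}$. We have $g(e_j)\ge1$ for all $j\le n+K$.

Let $H_i$ consist of the points of $H$ with support in $L_i\cup\{n+i\}$. On $H_i$ the function $g_i$ does not depend on $M$, and elsewhere it decreases to zero as $M\to\infty$. Write $g_\infty$ for the limit of $g$.

Let $j\le n$, and let $x\in H$ have distance $\varepsilon\in(0,1)$ from $e_j$. Then $x_j\ge1-\varepsilon$, and $x_k\ne0$ for some $k\ne j$. If $x\in H_i$, then $i\in A_j$, and either $k=n+i$, or $k\le n$ and $i\in A_k$. This leaves at most $\ell$ indices $i$. Therefore

$$g_\infty(x)\le\ell\max_i\frac{\varphi_i(t_i(1-\varepsilon)^2)}{\varphi_i(0)}<r$$

for small $\varepsilon$. By (D), the maximum of $g$ on this sphere is less than $r$ for large $M$. So $e_j$ is $r$-separated from all other unit vectors.

Now let $\ell=1$. Then for $k\ne i$ the set $H_i\cap H_k$ is empty or consists of one point $e_j$, at which $g_i=1/w<r$. Hence the compact set $E_i=\{x\in H_i:g_i(x)\ge r\}$, which contains $e_{n+i}$, is disjoint from every $H_k$ with $k\neq i$. For small $\varepsilon$ the set $\{x:\operatorname{dist}(x,E_i)=\varepsilon\}$ misses these $H_k$ and separates $e_{n+i}$ from the points $e_{n+k}$. On it $g_\infty<r$. Apply (D) again, and then Lemma 2.1. ∎

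For upper bounds we use a version for real vectors of the counting argument of Johnson (1962).

**Lemma 3.2.** *Let $v^1,\dots,v^n\in[0,h]^K$ satisfy $0<\sigma\le|v^j|\le1$ and have pairwise overlaps at most $\theta$, where $\theta\geq0$. Then*

$$\frac{\sigma^2}{Kh}\le\theta+\frac{1-\theta}{n}. \tag{6}$$

*If equality holds, all entries are $0$ or $h$, and all overlaps equal $\theta$.*

*Proof.* Let $n_i(t)=\#\{j:v_i^j>t\}$. Then

$$\sum_i\int_0^hn_i(t)\,dt\ge n\sigma,\qquad\sum_i\int_0^hn_i(t)^2\,dt=\sum_{j,k}|v^j\wedge v^k|\le n+n(n-1)\theta .$$

The Cauchy–Schwarz inequality gives (6). Equality forces all overlaps to be $\theta$ and every $n_i$ to be constant on $(0,h)$. ∎

We shall also use a pigeonhole observation.

> (P) Among vectors with pairwise overlaps less than $r$, at most $K$ have an entry of size at least $r$.

From now on, $N(K,r)$ denotes the maximum of $N_r(g)$, over all dimensions, in any one of the following classes of $K$-component mixtures:

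- normal mixtures;
- $t$ mixtures with arbitrary prescribed degrees of freedom;
- all elliptical mixtures (1).

In each class $K\le N(K,r)\le A(K,r)$, where the lower bound comes from components placed far apart. The next two theorems hold for each class, with the same constants.

**Theorem 3.3.** *1. We have $N(K,r)>K$ if and only if $r>1/K$.*

*2. More generally, let $m\ge1$ and $w\ge\max\{2,m-1\}$ be integers, and let $K=mw-\binom m2$. Then $N(K,r)\ge K+m$ if and only if $r>1/w$.*

*3. Let $K=q^2+q+1$ with an integer $q\ge2$. Then $N(K,r)\ge2K$ holds for every $r>1/(q+1)$ if and only if there is a projective plane of order $q$.*

*Proof.* Part 1 is the case $m=1$ of part 2.

2. Form $m$ sets by giving each pair of sets its own common element, and each set $w-m+1$ further elements of its own. These are $w$-element subsets of a $K$-element set. For $r>1/w$, Lemma 3.1 with $\ell=1$ gives $K+m$ modes.

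Conversely, by (P) a packing of size $K+m$ contains vectors $p^1,\dots,p^m$ with all entries less than $r$. Nonnegative numbers satisfy $\max_ja_j\ge\sum_ja_j-\sum_{j<k}\min\{a_j,a_k\}$. Hence

$$Kr>\sum_i\max_jp_i^j\ge m-\binom m2r,$$

which means $r>1/w$.

3. If the plane exists, apply Lemma 3.1 to its $K$ lines.

Conversely, put $h=1/(q+1)$ and let $r\downarrow h$. By Theorem 2.3 and compactness, there are $2K$ vectors in $\mathcal S_K$ with overlaps at most $h$. At most $K$ of them have an entry larger than $h$. Apply Lemma 3.2 to $K$ of the others, with $\sigma=1$ and $\theta=h$. Since $K+q=(q+1)^2$, both sides of (6) equal $(q+1)/K$.

The supports of these vectors are therefore $K$ sets of size $q+1$, any two of which meet in exactly one point. They cover $K\binom{q+1}2=\binom K2$ distinct pairs, so every pair of points lies in exactly one set. This is a projective plane of order $q$. ∎

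The next theorem describes how the number of modes grows with the cutoff.

**Theorem 3.4.** *1. Fix $\lambda>0$ and let $r=\lambda/\sqrt K$. There are constants $c,C>0$, depending only on $\lambda$, such that for large $K$*

$$c\,K^{\lceil\lambda\rceil/2}\le N(K,r)-K\le C\,K^{1+\lfloor\lambda^2/4\rfloor/2}.$$

*For $\lambda<1$ the upper bound improves to $CK^{1/2}$. In particular,*

$$N(K,r)-K\asymp\begin{cases}K^{1/2},&0<\lambda<1,\\ K,&1<\lambda<2,\\ K^{3/2},&2<\lambda<2\sqrt2,\\ K^2,&3<\lambda<2\sqrt3.\end{cases}$$

*2. For $K^{-1/2}\le r\le1/4$,*

$$\tfrac1{30}\,r^2K\le\log N(K,r)\le52\,r^2K\log(1/r).$$

Since $N(K,r)$ is nondecreasing in $r$, part 1 shows that $N(K,r_K)$ is polynomially bounded if and only if $r_K=O(K^{-1/2})$. By part 2 and (5), $\log N(K,r)\asymp K$ for every fixed $r$.

The lower bounds below use Reed–Solomon codes and Gilbert's greedy construction, see MacWilliams and Sloane (1977).

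*Proof of part 1.* For the lower bound with $\lambda\le1$, put $w=\lfloor1/r\rfloor+1$. Apply Lemma 3.1, with $\ell=1$, to $\lfloor K/w\rfloor\sim\lambda\sqrt K$ disjoint sets of size $w$.

For $\lambda>1$, let $\ell=\lceil\lambda\rceil-1$ and let $q$ be the largest prime with $q^2\le K$. Then $q\sim\sqrt K$, so $\ell/q<r$ for large $K$. The graphs of the polynomials of degree at most $\ell$ over $\mathbb F_q$ are $q^{\ell+1}$ subsets of $\mathbb F_q^2$ of size $q$. Any two share at most $\ell$ points. Lemma 3.1 gives $N(K,r)\ge q^{\ell+1}$, and $N(K,r)\ge K+q^2$ if $\ell=1$.

For the upper bounds, take a maximum packing, and let $\mathcal C$ be the set of its vectors with all entries less than $r$. By (P), $N(K,r)-K\le\#\mathcal C$. If $\lambda<1$, then (6) with $\sigma=1$ and $h=\theta=r$ gives $\#\mathcal C\le\lambda\sqrt K/(1-\lambda^2)$.

In general let $j=\lfloor\lambda^2/4\rfloor+1$, so that $2\sqrt j>\lambda$. Choose $\varepsilon\in(0,1)$ and an integer $M$ with

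$$\kappa:=2(1-\varepsilon)\sqrt j-\lambda(1+j/M)>0 .$$

Put $m=\lfloor\varepsilon/r\rfloor$. For large $K$ we have $j\le m\le K$. For $p\in\mathcal C$, let $T(p)$ index $m$ largest entries of $p$. We say that $p$ has *type* $(S,b)$ if $S$ is a $j$-element subset of $T(p)$, $b\in\{1,\dots,M\}$, and

$$(b-1)r/M\le\min_{i\in T(p)}p_i<br/M .$$

Every vector has $\binom mj$ types, and there are $M\binom Kj$ types in all.

Suppose that $n\ge2$ vectors share the type $(S,b)$, and put $h=br/M$. In each such $p$, replace the entries indexed by $T(p)$ by zero. The new vectors have entries at most $h$ and mass at least $1-mr\geq1-\varepsilon$. The coordinates in $S$ contributed at least $j(h-r/M)$ to every overlap, so the new overlaps are at most $\theta=r-j(h-r/M)$. By (6) and the inequality of arithmetic and geometric means,

$$\frac1n\ge\frac{(1-\varepsilon)^2}{Kh}+jh-r\Big(1+\frac jM\Big)\ge\frac{\kappa}{\sqrt K}.$$

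So for large $K$ each type occurs at most $\sqrt K/\kappa$ times. Since $m\asymp\sqrt K$,

$$\#\mathcal C\le\frac{M\sqrt K}{\kappa}\binom Kj\Big/\binom mj=O\big(K^{(j+1)/2}\big).\qquad∎$$

*Proof of part 2.* Let $q=\lceil4/r\rceil$ and $w=\lfloor K/q\rfloor$. Then $q\le K$ and $w\ge rK/10$. Identify words in $\{1,\dots,q\}^w$ with their graphs, which are $w$-element subsets of a set of size $wq\le K$.

By the Chernoff bound, a uniformly random word agrees with a given word in at least $rw$ places with probability at most $(e/4)^{rw}$. Greedy selection thus yields at least $(4/e)^{rw}$ words, any two of which agree in fewer than $rw$ places. If $rw>1$, Lemma 3.1 gives $N(K,r)\ge(4/e)^{rw}$. If $rw\le1$, this inequality is trivial. As $\log(4/e)>1/3$, the lower bound follows.

For the upper bound let $j=\lceil16r^2K\rceil\le K$. For each vector of a packing, record the positions of $j$ largest entries, together with their values rounded down to multiples of $r/j$. The number of possible records is at most

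$$\binom Kj\binom{j+\lfloor j/r\rfloor}{j}\le\Big(\frac{e}{16r^2}\cdot\frac{2e}{r}\Big)^j\le r^{-3j}.$$

Suppose that $n\ge2$ vectors have the same record. The rounded values then sum to less than $r$, so the $j$ largest entries of each vector sum to less than $2r$. The remaining entries are at most $2r/j$ and have total mass at least $1/2$. By (6),

$$2r\le\frac{j}{8Kr}\le r+\frac1n,$$

so $n\le1/r$. Hence $A(K,r)\le r^{-3j-1}$. Finally, $r^2K\ge1$ implies $3j+1\le52r^2K$. ∎

## 4 Restrictions on the dimension and the dispersion matrices

The extremal mixtures above live in high dimension. In fixed dimension the number of separated modes is polynomial in $K$, uniformly over all generators. The binomial coefficient in the next theorem is the value that was conjectured for the maximal number of all modes of a normal mixture, see Améndola, Engström and Haase (2020).

**Theorem 4.1.** *Every mixture (1) in dimension $D$ satisfies*

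$$N_r(g)\le4\Big(\frac{96}{1-r}\Big)^{D+1}\binom{D+K-1}{D}.$$

The proof combines the sampling lemma of Gärtner and Welzl (2001) and the thinning method of Clarkson and Shor (1989) with a homological count.

*Proof.* A *mark* is a pair $a=(i,t)$ with index $i\in\{1,\dots,K\}$ and $t>0$. Put $h_a=g_i/t$. For a finite set $B$ of marks let

$$v(B)=\max_y\min_{a\in B}h_a(y),\qquad v(\emptyset)=\infty .$$

For $B\ne\emptyset$ the maximizer $y(B)$ is unique, since ellipsoids are strictly convex and the generators strictly decreasing.

The open convex sets $\{h_a>v(B)\}$, $a\in B$, have no common point. By Helly's theorem, some subset of at most $D+1$ marks has the same value, and hence the same maximizer. Dropping redundant marks, we may assume that its indices are distinct. Call such a subset a *basis* of $B$. A mark whose removal increases $v(B)$ belongs to every basis, so there are at most $D+1$ such marks.

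*Step 1: a deterministic count.* Let $P$ be a set of marks. Call a nonempty set $B\subset P$ *free* if it consists of at most $D+1$ marks with distinct indices, and $h_a(y(B))<v(B)$ for all $a\in P\setminus B$. We claim that $P$ has at most $2\binom{D+K-1}{D}$ free sets.

A mark in a free set must have the smallest $t$ among the marks of $P$ with its index. So all free sets lie in one set $P_0$ of at most $K$ marks. At most $\binom{D+K-1}{D}$ of them have size at most $D$, since these are supports of multisets of size $D$.

Suppose that more than $\binom KD$ free sets have size $D+1$. Regarded as $D$-simplices, they have linearly dependent boundaries, so they support a nonzero real $D$-cycle. Let $B$ be a simplex of this cycle with the smallest value $v(B)$. The whole cycle lies in the nerve of the compact convex sets $\{h_a\ge v(B)\}$, $a\in P_0$.

Enlarge these sets slightly to open convex sets with the same nerve. By the nerve theorem (see Björner 1995), the nerve is homotopy equivalent to their union. This is an open subset of $\mathbb R^D$, so its $D$-th homology vanishes. The cycle is thus a boundary, and $B$ is a face of a larger simplex of the nerve. The sets indexed by $B$ meet only in $y(B)$, so some $a\notin B$ has $h_a(y(B))\ge v(B)$. This contradicts freeness. As $\binom KD\le\binom{D+K-1}D$, the claim follows.

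*Step 2: random marks near one mode.* Let $P$ be a Poisson process of marks whose intensity is counting measure times Lebesgue measure. Let $x$ be one of the modes from Lemma 2.1. Put

$$m=\frac{4(D+1)}{1-r},\qquad v_0=\frac{g(x)}m,\qquad W=\{a:h_a(x)\ge v_0\},\qquad Q=P\cap W.$$

The set $W$ has measure $m$, and $v(Q)\ge v_0$. Let $V$ be the measure of $\{a\in W:v(Q\cup\{a\})<v(Q)\}$. The Mecke formula $\int_W\mathbb E F(a,Q)\,da=\mathbb E\sum_{a\in Q}F(a,Q\setminus\{a\})$, see Last and Penrose (2018), gives

$$\mathbb EV=\mathbb E\,\#\{a\in Q:v(Q)<v(Q\setminus\{a\})\}\le D+1 .$$

Hence the event $\mathcal E=\{V<m(1-r)\}$ has probability at least $3/4$.

On $\mathcal E$ the set $Q$ is nonempty, since otherwise $V=m$. Let $y=y(Q)$. By uniqueness of the maximizer, adding any $a\in W$ with $h_a(y)<v_0$ lowers the value. Computing the measure of these marks, we find

$$\sum_i\big(g_i(x)-g_i(y)\big)_+\le v_0V<(1-r)g(x).$$

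Thus $|u(x)\wedge u(y)|>rg(x)$. It follows that $y\in U(x)$, and so $g(y)\le g(x)$.

Let $Z=\#\{a\in P:h_a(y)\ge v(Q)\}$. Given $Q$, on $\mathcal E$, the marks outside $W$ contribute at most $g(y)/v(Q)\le m$ to the mean of $Z$. Therefore $\mathbb E[Z\mathbf 1_{\mathcal E}]\le2m$. By Markov's inequality, with probability at least $1/2$ both $\mathcal E$ and $Z\le8m$ hold.

*Step 3: thinning.* Keep each mark of $P$ independently with probability $\theta=(1-r)/32$, and note that $8m=(D+1)/\theta$. Given $P$ in the event just described, a basis $B$ of $Q$ becomes free in the thinned process with probability at least

$$\theta^{D+1}(1-\theta)^{(D+1)/\theta}\ge(\theta/3)^{D+1}.$$

Its maximizer lies in $U(x)$. These sets are disjoint for different modes, so different modes yield different free sets. Taking expectations and using Step 1,

$$\tfrac12\,N_r(g)\,(\theta/3)^{D+1}\le2\binom{D+K-1}{D}.\qquad∎$$

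Proportional dispersion matrices raise the threshold $1/K$ of Theorem 3.3 to order $K^{-1/2}$, provided that the generators are log-convex. The normal generator and all $t$ generators are log-convex.

**Theorem 4.2.** *1. Suppose that in (1) the $\Sigma_i$ are proportional and the $\varphi_i$ are log-convex and continuously differentiable. If $r\le K^{-1/2}$, then $N_r(g)\le K$ in any dimension.*

*2. If $3K^{-1/2}<r<1$, some mixture of this kind in dimension $K$, with a contaminated normal generator, has $N_r(g)>K$.*

*Proof.* 1. After a linear change of variables and a rescaling of each generator, all $\Sigma_i$ are the identity. Suppose there are $K+1$ separated modes. Since separation is a strict inequality, we may assume $r<K^{-1/2}$. By Lemma 2.1, there is a mode $x$ such that $U(x)$ contains none of the $\mu_i$.

Put $p_i=g_i(x)/g(x)$, $a_i=-2(\log\varphi_i)'(\|x-\mu_i\|^2)>0$ and $\tau=\sum_ip_ia_i$. As in the analysis of mean shift (Comaniciu and Meer 2002), we use a tangent bound. Convexity of $\log\varphi_i$ gives

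$$g_i(x+z)\ge g_i(x)\exp\big(a_iz^{\mathsf T}(\mu_i-x)-a_i\|z\|^2/2\big). \tag{7}$$

Since $x$ is critical, $\sum_ip_ia_i(\mu_i-x)=0$. Jensen's inequality therefore yields $g(x+z)\ge g(x)e^{-\tau\|z\|^2/2}$. So $U(x)$ contains the open ball about $x$ of radius $\rho$, where $\tau\rho^2/2=\log(1/r)$. In particular $\|\mu_i-x\|\ge\rho$.

Within this ball $g_i\le rg(x)$, for otherwise a segment would join $\mu_i$ to $U(x)$ inside $\{g>rg(x)\}$. By continuity the same holds on the closed ball. Take $z$ of length $\rho$ pointing to $\mu_i$ in (7). This gives

$$\log p_i+a_i\rho^2/2\le\log r .$$

Averaging with weights $p_i$, we obtain $2\log(1/r)\le-\sum_ip_i\log p_i\le\log K$, a contradiction.

2. We modify the simplex configuration of Edelsbrunner, Fasy and Rote (2013). Let $R^2=\log K$, $\mu_i=Re_i$, and $G(x)=\sum_ie^{-\|x-\mu_i\|^2/2}$. For $\|x\|=\rho<R$, expanding the exponential shows that

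$$\sum_ie^{Rx_i}\le K+R\rho\sqrt K+e^{R\rho}\le3K .$$

Hence $G(x)\le3e^{-\rho^2/2}G(0)<rG(0)$ on this sphere if $\rho$ is close to $R$.

Now let $g=\sum_i\varphi(\|x-\mu_i\|^2)$ with $\varphi(t)=e^{-t/2}+Te^{-Mt}$ and $T>K/r$. Then $g(0)\ge G(0)$ and $g(\mu_i)>T>G(0)$. Away from the centers, $g$ decreases to $G$ as $M\to\infty$, and $G\le K<rT$. Apply (D) to the sphere $\|x\|=\rho$ and to small spheres about the centers. For large $M$, the points $0,\mu_1,\dots,\mu_K$ are $r$-separated. ∎

## 5 Illustrations and applications

### Numerical illustrations

1. For two components, $|p\wedge p'|=1-|p_1-p_1'|$. So the maximal number of $r$-separated modes of a two-component elliptical mixture is exactly $\lceil1/(1-r)\rceil$.

2. The Fano plane gives a mixture of seven normal, or seven Cauchy, densities with fourteen $r$-separated modes for every $r>1/3$. There is no projective plane of order six (Bruck and Ryser 1949). Hence for $r$ slightly above $1/7$, no elliptical mixture with 43 components has 86 such modes. For 157 components and $r$ slightly above $1/13$, the corresponding question is equivalent to the existence of a plane of order twelve.

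3. Take $r=0.2$. The following values hold in each of the three classes of Section 3.

| $K$ | 5 | 6 | 31 | 121 | 289 |
|---|---|---|---|---|---|
| $N(K,0.2)$ | $=5$ | $\ge7$ | $\ge62$ | $\ge1331$ | $\ge83521$ |

The first three follow from Theorem 3.3. The last two come from Lemma 3.1, applied to polynomials of degree at most two over $\mathbb F_{11}$ and at most three over $\mathbb F_{17}$.

### Statistical applications

1. *Choosing a cutoff in modal clustering.* Suppose that the modes of a fitted mixture are merged until the remaining ones are $r$-separated. A cutoff $r\le1/K$ guarantees at most $K$ clusters. No larger cutoff does so in all dimensions, even for normal mixtures. For normal or $t$ components with proportional dispersion matrices and any degrees of freedom, $r\le K^{-1/2}$ suffices. Thus $r=0.2$ gives this guarantee for up to five components in general, and for up to 25 in the proportional case.

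2. *Bounding the number of components.* Suppose a density is found to have $N$ modes that are $r$-separated. Then every representation as an elliptical mixture has at least $\min\{K:A(K,r)\ge N\}$ components, whatever the generators. By Theorem 2.3, no better bound can be obtained from $N$ and $r$ alone.

## 6 References

Alexandrovich, G., Holzmann, H. and Ray, S. (2013). On the number of modes of finite mixtures of elliptical distributions. In: *Algorithms from and for Nature and Life*, Springer.

Améndola, C., Engström, A. and Haase, C. (2020). Maximum number of modes of Gaussian mixtures. *Information and Inference* **9**, 587–600.

Améndola, C. and Rodriguez, J. I. (2026). A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.

Baryshnikov, Y. and Ghrist, R. (2011). Unimodal category and topological statistics. *Proceedings of NOLTA 2011*.

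Björner, A. (1995). Topological methods. In: *Handbook of Combinatorics*, Elsevier.

Bruck, R. H. and Ryser, H. J. (1949). The nonexistence of certain finite projective planes. *Canad. J. Math.* **1**, 88–93.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4**, 387–421.

Comaniciu, D. and Meer, P. (2002). Mean shift: a robust approach toward feature space analysis. *IEEE Trans. Pattern Anal. Mach. Intell.* **24**, 603–619.

Develin, M. and Sturmfels, B. (2004). Tropical convexity. *Doc. Math.* **9**, 1–27.

Duan, X. (2026). Critical points of line restrictions of signed point-charge potentials. arXiv:2608.28376.

Edelsbrunner, H., Fasy, B. T. and Rote, G. (2013). Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete Comput. Geom.* **49**, 797–822.

Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* **25**, 569–590.

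Hartigan, J. A. (1975). *Clustering Algorithms*. Wiley.

Hennig, C. (2010). Methods for merging Gaussian mixture components. *Adv. Data Anal. Classif.* **4**, 3–34.

Johnson, S. M. (1962). A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory* **8**, 203–207.

Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process*. Cambridge University Press.

MacWilliams, F. J. and Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.

Montúfar, G. F. and Morton, J. (2015). When does a mixture of products contain a product of mixtures? *SIAM J. Discrete Math.* **29**, 321–347.

Nguyen, H. D. (2026). Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531.

Okahara, R. and Kobayashi, K. (2026). Three homoscedastic Gaussian components have at most four modes. arXiv:2610.15369.

Okuno, A. (2026). Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.

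Oliveira, G. (2026). Critical points of point charge potentials along lines. arXiv:2609.00336.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Ray, S. and Lindsay, B. G. (2005). The topography of multivariate normal mixtures. *Ann. Statist.* **33**, 2042–2065.

Ray, S. and Ren, D. (2012). On the upper bound of the number of modes of a multivariate normal mixture. *J. Multivariate Anal.* **108**, 41–52.

Wang, H. (2026). On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE. arXiv:2608.16675.
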